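# Optimizing the Tail of the Peak Age of Information in Random-Access Poisson Networks with Random-Walk Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Status-update networks are often designed around a deadline that the age of information (AoI) should rarely exceed. For slotted-ALOHA Poisson networks with unit buffers, the usual high-mobility analysis redraws all positions in every slot. It gives the peak AoI an exponential tail, and finds that the mean peak AoI is smallest at channel access probability one. In this paper, the links instead perform independent Gaussian random walks in the plane, under Rayleigh fading and nonzero noise, and the interaction between buffers is treated without approximation. It is shown that the peak AoI then has no exponential moment, whatever the step size. When the channel access probability and the packet arrival rate, common to all links and constant in time, are tuned to a deadline $t$, the smallest probability that the peak AoI exceeds $t$ is $\exp\{-(1+\sqrt2+o(1))\,\omega t\}$ as $t\to\infty$. Here $\omega$ is an explicit multiple of $1/\sqrt{\ln t}$ that does not depend on the fixed node density. Both optimal parameters are determined to first order, and both are of order $\omega$. With a fixed arrival rate, the constant $1+\sqrt2$ falls to $2$. With a fixed access probability, no arrival rate attains the optimal order.

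## I. Introduction

Many Internet of Things applications act on the last update they have received. For a vehicle or an alarm system, a rare long silence can matter more than the average freshness. It is then natural to ask how unlikely such a silence can be made.

The age of information (AoI) was introduced in [2], and its peak values were studied for small buffers in [3]. In large wireless networks, the buffers are coupled through interference. The outage probability of the peak AoI in static Poisson networks was analyzed in [4]. For mobile networks, Sun *et al.* [1] derived a fixed-point equation for the probability of successful transmission and minimized the mean peak AoI in closed form. Their joint optimum always has access probability one. Age thresholds were added to this framework in [5]. Both [1] and [5] treat the positions as independent across slots.

Less is known at finite speed. Gong and Haenggi [6] bounded the local delay for nodes that move around fixed home locations. Ramesan and Baccelli [7] proved stability and ordering theorems for one queue among freely moving, backlogged interferers. In probability theory, Cox and Griffeath [8] showed that occupation times of planar Poisson random walks have large deviations at speed $t/\ln t$. Peres, Sousi and Stauffer [9] placed the probability that planar Brownian particles cover a point throughout $[0,t]$ between $e^{-Ct}$ and $e^{-\kappa t/\ln t}$. Related persistence results for Gaussian processes appear in [10]. These works show that diffusing nodes can form long-lived crowds. They do not determine how much a crowd interferes when its members have interacting buffers, or how a protocol should be tuned against it.

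In this paper, we keep the network of [1], give its random walk a finite step size, and optimize the tail of the peak AoI. We find that the fixed-point equation of [1] still governs the tail near the optimum, but at the density of a crowd around the receiver rather than the deployment density. This yields the asymptotically optimal outage exponent and parameters for long deadlines, with a converse over all access probabilities and arrival rates. The two changes of measure used below adapt ideas from [8] and from the tilted interlacements of Li and Sznitman [11]. The comparison with a backlogged link is in the spirit of the dominant systems of [12].

Section II describes the model. Section III establishes a local form of the fixed-point equation. Section IV characterizes and optimizes the outage exponent, and Section V concludes. Proofs are in the appendices.

## II. System Model and Preliminary Analysis

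Transmitters form a Poisson point process of density $\lambda>0$ in the plane. Each carries a receiver at a fixed offset of length $R$ and uniform direction. In slot $s$, transmitter $j$ is at $X_j(s)$ and its receiver is at $y_j(s)$. The $X_j$ are independent Brownian motions observed at integer times, with variance $\sigma^2\in(0,\infty)$ per coordinate and slot. A typical link, indexed by $0$, is added with $X_0(0)=0$ and follows the same rules.

Each transmitter has a unit buffer. At the start of slot $s$, a packet arrives if $b_j(s)=1$, and it is dropped if the buffer is full. Let $Q_j(s)\in\{0,1\}$ be the buffer content after this arrival. The node transmits if $Q_j(s)e_j(s)=1$, and keeps its packet until it is delivered. The $b_j(s)$ and $e_j(s)$ are independent Bernoulli variables with means $\xi\in(0,1]$ and $q\in(0,1]$.

### A. Signal-to-Interference-plus-Noise Ratio

A transmission succeeds if its SINR exceeds $\theta>0$. The path-loss exponent is $\alpha>2$, the normalized noise power is $\gamma^{-1}>0$, and the Rayleigh fading is independent across node pairs and slots. Put
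$$K=\theta R^\alpha\gamma^{-1},\qquad \ell(z)=\frac1{1+|z|^\alpha/(\theta R^\alpha)},\qquad \nu=\int\ell=\frac{\pi\theta^{2/\alpha}R^2}{\operatorname{sinc}(2/\alpha)}.$$
Note that $\ln\ell$ is Lipschitz. After the fading is integrated out, a transmission of link $i$ succeeds if and only if
$$U_i(s)\le e^{-K}\prod_{j\ne i}\big(1-Q_j(s)e_j(s)\,\ell(X_j(s)-y_i(s))\big),\tag{1}$$
where the $U_i(s)$ are independent and uniform on $[0,1]$. We call $b,e,U$ the *marks*.

By (1), the dynamics is *monotone*: adding packets or arrivals can only increase all later buffer contents. A *stationary regime* is a solution for all $s\in\mathbb Z$ in which the typical link's buffer and delivery sequences are stationary, and future marks are independent of the past. One is obtained by starting empty at slot $-n$ and letting $n\to\infty$. All results hold for every stationary regime.

### B. Performance Metric

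As in [1], the peak AoI at the $k$th delivery of the typical link is $T_{k-1}+Y_k$. Here $Y_k$ is the time since the previous delivery, and $T_{k-1}\le Y_{k-1}$ is the number of slots the previous packet spent in the buffer. Let $P_{\rm out}(t)$ be the probability that the peak AoI exceeds $t$, given a delivery in slot $0$. The *outage exponent* is
$$I_t(q,\xi)=-\frac1t\ln P_{\rm out}(t).$$
An outage occurs if, for $t$ slots after a delivery, no packet arrives or no attempt overcomes the noise. Hence
$$I_t\le-\ln\big(1-\min\{\xi,\,qe^{-K}\}\big).\tag{2}$$

The parameters $\lambda,\sigma,R,\alpha,\theta,\gamma$ are fixed, while $q$ and $\xi$ may depend on the deadline $t\to\infty$. We write
$$L=\ln t,\qquad \varepsilon=\frac{2\pi\sigma^2}{L},\qquad \omega=\sqrt{\frac{2\pi\sigma^2e^{-K-1}}{\nu\ln t}}.\tag{3}$$
The letters $C,\kappa$ denote positive constants independent of $t$, and $B(r)$ is the disc of radius $r$ about the origin. From now on, sums and products over $j$ exclude the typical link.

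## III. Probability of Successful Transmission

Define the *load* at a point $z$ in slot $n$ by
$$x_n(z)=q\sum_jQ_j(n)\,\ell(X_j(n)-z).$$
Given the positions and buffers, a full link whose receiver sees load $x$ delivers with probability
$$qe^{-K-x}\big(1+O(q(1+x))\big),\tag{4}$$
provided $q(1+x)$ is small. This follows by averaging (1) over the access decisions.

With $p=e^{-K-x}$ and $G=q\nu\lambda$, the fixed-point equation of [1] reads $x=G\xi/(\xi+qp(1-\xi))$. For small $\xi$, it becomes $x=\mathcal T_G(x)$, where
$$\mathcal T_G(x)=\frac{G}{1+qe^{-K-x}/\xi}.$$
For $\eta\in(0,1)$, let $x_-$ and $x_+$ be the smallest and largest $x\ge0$ with $|\mathcal T_G(x)-x|\le\eta$.

We show that these approximate roots enclose the true load wherever the node density is locally flat. Put $N=\lceil L^{0.55}\rceil$, $r_0=L^{0.29}$ and $r_1=L^{0.3}$. For a slot $s$, let $\mathcal C(z)$ be the set of nodes that stay within $2r_0$ of $z$ during $[s-N,s]$. The trajectories are *$G$-regular at $(s,y)$* if
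$$\Big|q\sum_{j\in\mathcal C(z)}\ell(X_j(n)-z)-G\Big|+q\sum_{j\notin\mathcal C(z)}\ell(X_j(n)-z)\le\frac1{\ln L}\tag{5}$$
for all slots $n\in[s-N,s]$ and all grid points $z\in y+L^{-1}\mathbb Z^2$ with $|z-y|\le r_1$.

**Lemma 1.** *Fix $\eta\in(0,1)$ and $C_1\ge1$. Let $\omega/C_1\le\xi\le C_1\omega$, $q\le\omega\ln^3L$ and $0\le G\le\ln^4L$. Condition on trajectories that are $G$-regular at $(s,y)$ and on any buffer contents in slot $s-N$. For large $t$,*
$$x_-\le x_s(y)\le x_+$$
*with probability at least $1-\exp(-L^{0.45})$. This also holds if the typical link is removed or always backlogged.*

*Proof.* See Appendix A.

## IV. Outage of the Peak Age of Information

With independent positions, the peak AoI is a sum of three geometric variables, so $I_t$ has a positive limit. The first theorem shows that this fails at every finite step size.

**Theorem 1.** *There is a constant $C$ such that, for all large $t$ and all $q,\xi\in(0,1]$,*
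$$I_t(q,\xi)\le\frac{C}{\sqrt{q\min\{q,\xi\}}}\cdot\frac{\ln\ln t}{\ln t}.$$
*In particular, for fixed $q$ and $\xi$, the peak AoI has no finite exponential moment of positive order.*

*Proof.* See Appendix C.

To do better, the parameters must depend on the deadline. Set
$$u_t=\frac{q}{e^{K+1}\omega},\qquad v_t=\frac{\xi}{\omega},$$
so that
$$qe^{-K-x}=\omega u_te^{1-x},\qquad \frac{\varepsilon}{q\nu}=\frac{\omega}{u_t}.\tag{6}$$
Define
$$\Theta(u,v)=\min_{x\ge0}\Big\{ue^{1-x}+\frac xu+\frac{xe^{1-x}}v\Big\},\qquad \Psi(u)=\Theta(u,\infty),$$
with $\Psi(0)=\Psi(\infty)=0$.

**Theorem 2.** *Suppose that $u_t\to u\in[0,\infty]$ and $v_t\to v\in[0,\infty]$ along a sequence $t\to\infty$.*

*(a) If $0<u<\infty$ and $v>0$, then $\liminf I_t/\omega\ge\min\{v,\Theta(u,v)\}$.*

*(b) If in addition $u\le ev$, then $I_t/\omega\to\min\{v,\Theta(u,v)\}$.*

*(c) In all cases, $\limsup I_t/\omega\le\min\{v,\Psi(u)+1/v\}$.*

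*Proof.* See Appendices D and E.

For $u<ev$ and large $t$, the equation $x=\mathcal T_{q\nu a}(x)$ has one root at each density $a$. Let $p(a)=e^{-K-x}$ be the corresponding success probability. Part (b) then reads
$$I_t\sim\min\Big\{\xi,\ \min_{a\ge0}\Big[q\,p(a)+\frac{2\pi\sigma^2a}{\ln t}\Big]\Big\}.$$
The term $\xi$ is the cost per slot of receiving no packet. The bracket adds the cost of failing inside a crowd of density $a$ to the cost of holding that crowd together.

### A. Optimal Tuning of Channel Access Probability $q$

**Theorem 3.** *For every fixed $\xi\in(0,1]$, $\sup_qI_t(q,\xi)\sim2\omega$ as $t\to\infty$. This is attained asymptotically if and only if $q\sim e^{K+1}\omega$.*

*Proof.* See Appendix F.

A smaller $q$ gives the link too few attempts, while a larger $q$ lets a thinner crowd block it.

### B. Tuning of Packet Arrival Rate $\xi$

**Theorem 4.** *For every fixed $q\in(0,1]$, as $t\to\infty$,*
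$$\sup_\xi I_t(q,\xi)=O\Big(\Big(\frac{\ln\ln t}{\ln t}\Big)^{2/3}\Big)=o(\omega).$$

*Proof.* See Appendix F.

In particular, the choice $q=1$, which is optimal for the mean in [1], misses the optimal order of the outage exponent at every arrival rate.

### C. Joint Tuning of $q$ and $\xi$

**Theorem 5.** *As $t\to\infty$,*
$$\inf_{q,\xi\in(0,1]}P_{\rm out}(t)=\exp\Bigg\{-\big(1+\sqrt2+o(1)\big)\,t\,\sqrt{\frac{2\pi\sigma^2e^{-K-1}}{\nu\ln t}}\Bigg\}.$$
*This exponent is attained asymptotically if and only if*
$$q\sim e^{K+1}\omega\qquad\text{and}\qquad\xi\sim(1+\sqrt2)\,\omega.$$

*Proof.* See Appendix F.

The gain over Theorem 3 comes from the buffers. Slower arrivals leave part of a crowd empty, so more nodes are needed to block a link, and the cost of blocking rises from $2\omega$ to $(2+1/v)\omega$. They also lower the cost $v\omega$ of receiving no packet. The two costs are equal at $v=1+\sqrt2$.

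## V. Conclusion

Under Gaussian random-walk mobility, the peak AoI has a heavier than exponential tail, and the best outage exponent for a long deadline is $(1+\sqrt2+o(1))\omega$. Attaining it requires lowering the access probability and the arrival rate together.

These are limit theorems whose errors vanish slowly, and they are not offered as numerical approximations for short deadlines. Theorems 1 and 4 are one-sided bounds. The exact exponent in the range $u>ev$, where the fixed-point equation can be bistable, is not determined in general, although Theorem 2(c) shows that the optimum does not lie there.

## Appendix A: Proof of Lemma 1

Let $M=\lceil L^{0.51}\rceil$ and $i_0=\lceil2(G+1)/\eta\rceil$. Define
$$\mathcal R_i=\{(n,z):s-N+iM\le n\le s,\ |z-y|\le r_1-3ir_0\}.$$
For large $t$, $(s,y)\in\mathcal R_{i_0}$. By (5) and the Lipschitz property of $\ln\ell$, the load lies in $[0,G+1]$ on $\mathcal R_0$.

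Fix $x\in[0,G+1]$ and $i<i_0$. We claim that, outside an event of probability at most $\exp(-L^{0.47})$,
$$\begin{aligned}\text{load}\le x\text{ on }\mathcal R_i&\ \Longrightarrow\ \text{load}\le\mathcal T_G(x)+\eta/2\text{ on }\mathcal R_{i+1},\\ \text{load}\ge x\text{ on }\mathcal R_i&\ \Longrightarrow\ \text{load}\ge\mathcal T_G(x)-\eta/2\text{ on }\mathcal R_{i+1}.\end{aligned}\tag{7}$$

Take a slot $n_1$ of $\mathcal R_{i+1}$ and a grid point $z$ within distance one of its disc. Set
$$\varphi_j=q\,\ell(X_j(n_1)-z)\mathbf 1\{j\in\mathcal C(z)\},\qquad \Phi=\sum_j\varphi_j,\qquad F_n=\sum_j\varphi_jQ_j(n).$$
The weights are deterministic under our conditioning. By (5), $\Phi=G+o(1)$ and $x_{n_1}(z)=F_{n_1}+o(1)$.

Let $\mathbb E_n$ denote expectation given the history through the arrivals of slot $n$. For $n_1-M\le n<n_1$, the receivers of all nodes in $\mathcal C(z)$ lie in $\mathcal R_i$. If the load there is at most $x$ in slot $n$, then by (4) each such node, if full, delivers with probability at least $\beta=(1-Cq(G+1))qe^{-K-x}$. Hence
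$$\mathbb E_nF_{n+1}\le\xi\Phi+gF_n,\qquad g=(1-\xi)(1-\beta).$$
Write $\Delta_n=F_{n+1}-\mathbb E_nF_{n+1}$. Under the first hypothesis in (7), iteration gives
$$F_{n_1}\le\frac{\xi\Phi(1-g^M)}{1-g}+g^MF_{n_1-M}+\sum_{n=n_1-M}^{n_1-1}g^{n_1-1-n}\Delta_n.\tag{8}$$
Since $g^M\le\exp(-\kappa L^{0.01})$, the first two terms sum to $\mathcal T_G(x)+o(1)$. Under the second hypothesis, (8) is reversed, with $1+Cq(G+1)$ in the definition of $\beta$.

It remains to bound the martingale sum. Let $\Lambda=\omega\ln^8L$. We have $\varphi_j\le\Lambda$ and $|F_{n+1}-F_n|\le\sum_j\varphi_j(e_j(n)+b_j(n+1))$. Therefore
$$\mathbb E_n\,e^{|F_{n+1}-F_n|/\Lambda}\le e^{2(q+\xi)\Phi/\Lambda}\le2.$$
This implies $\mathbb E_ne^{\vartheta\Delta_n}\le e^{C\vartheta^2\Lambda^2}$ for $|\vartheta|\le\kappa/\Lambda$. By Chernoff's bound with $\vartheta=\pm L^{0.48}$, the sum in (8) exceeds $\eta/4$ in modulus with probability at most $\exp(-\kappa L^{0.48})$. There are $L^{O(1)}$ pairs $(n_1,z)$, and passing from the grid to all points changes the load by $O((G+1)/L)$. This proves (7).

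By continuity, $\mathcal T_G(x)>x+\eta$ for $0\le x<x_-$, and $\mathcal T_G(x)<x-\eta$ for $x>x_+$. Start from the bounds $0$ and $G+1$. Each use of (7) improves a bound by $\eta/2$ until it reaches $x_-$ or $x_+$, respectively. At most $i_0$ steps are needed. ∎

## Appendix B: The Cost of a Crowd

Let $q\ge1/L$, $1/L\le\xi'\le\xi$ and $\lambda\le a\le L^2$. The *lower system* omits the typical link, thins the arrivals to rate $\xi'$, and is empty before slot $1$. By monotonicity, its buffers satisfy $Q'_j\le Q_j$. Put
$$H'_s=qe^{-K}\prod_j\big(1-Q'_j(s)e_j(s)\ell(X_j(s)-y_0(s))\big),\qquad s\ge1.$$

Choose a smooth $h:\mathbb R^2\to[0,1]$ that equals $1$ on $B(L^3)$, vanishes outside $B(\sqrt t/L)$, and satisfies $\int|\nabla h|^2=(4\pi+o(1))/L$. Smoothing the logarithmic interpolation between the two circles gives such a function. Let $\phi=\sqrt\lambda+(\sqrt a-\sqrt\lambda)h$.

Under the *crowd law* $\mathbb Q$, the non-typical transmitters start from a Poisson process of intensity $\phi^2$ and move independently during $[0,t]$ with added drift $\sigma^2\nabla\ln\phi$. This motion is reversible with respect to $\phi^2$, so the intensity stays $\phi^2$. Inside $B(L^3)$, the intensity is $a$ and there is no drift.

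**Lemma 2.** *Uniformly in the above parameters,*
$$I_t\le(1+o(1))\,\varepsilon a+\frac1{1-qe^{-K}}\,\sup_{y_0}\frac1t\sum_{s=1}^t\mathbb E_{\mathbb Q}H'_s,$$
*where the supremum is over receiver paths in $B(L)$. This remains true if $\mathbb Q$ also changes the arrivals of the lower system at an additional relative entropy $o(t\varepsilon a)$.*

*Proof.* By the Poisson likelihood formula and Girsanov's theorem, the relative entropy of $\mathbb Q$ with respect to the original law is
$$\mathrm{Ent}=\int\Big(\phi^2\ln\frac{\phi^2}\lambda-\phi^2+\lambda\Big)+\frac{t\sigma^2}2\int|\nabla\phi|^2\le(1+o(1))\,t\varepsilon a.$$
Here the first integral is $O(ta\ln L/L^2)$.

The outage probability is at least the probability of a delivery in slot $0$ followed by none in slots $1,\dots,t$. Integrating over the typical link's marks gives
$$P_{\rm out}(t)\ge\mathbb E\Big[H'_0\prod_{s=1}^t(1-H'_s)\Big],\qquad H'_0=\xi qe^{-K}\prod_j\big(1-\ell(X_j(0)-y_0(0))\big).$$
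The typical receiver stays in $B(L)$ with probability at least $e^{-Ct/L^2}$. For each such path, apply Jensen's inequality in the form $\ln\mathbb EV\ge\mathbb E_{\mathbb Q}\ln V-\mathrm{Ent}$. Since $\ln(1-\ell)$ is integrable, $-\mathbb E_{\mathbb Q}\ln H'_0=O(L^2)$. Finally, $-\ln(1-H'_s)\le H'_s/(1-qe^{-K})$. ∎

## Appendix C: Proof of Theorem 1

Let $\xi'=\min\{q,\xi\}$. If $\xi'<1/L$, the result follows from (2). Otherwise we apply Lemma 2 with $a=C_0\ln L/\sqrt{q\xi'}$ for a large constant $C_0$, and show that the disc $D=B(L^2)$ can sustain a complete jam.

Put $n_0=\lfloor1/q\rfloor$ and $n_1=\lceil1/\xi'\rceil$. Call node $j$ *held* in slot $n>n_1$ if it has an arrival in some slot $n'\in[n-n_1,n]$ and, in every slot of $[n',n)$, either lies in $D$ or has $e_j=0$. This depends only on its own trajectory and marks. The held nodes therefore form a Poisson process under $\mathbb Q$.

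*Density of held nodes.* Follow a node at $z\in D$ backward in time, using reversibility. Consider the following independent events.

1. It has an arrival in $[n-n_1,n]$. This has probability at least $1-1/e$.
2. It has $e_j=0$ at backward steps $1,\dots,n_0-1$. This has probability at least $1/e$.
3. Its Brownian displacement toward the origin is at least $2\sqrt{n_0}$ at step $n_0$, and stays at least $\sqrt{n_0}$ until step $n_1$. By the reflection principle, this has probability at least $\kappa\sqrt{n_0/n_1}$.

Except with probability $Ce^{-\kappa L}$, the displacement $d$ also satisfies $|d|\le L$ throughout, so the node feels no drift. It then lies in $D$ at steps $n_0,\dots,n_1$. This is clear if $|z|\le L^2/2$, and otherwise $|z+d|^2\le|z|^2-2|z|+L^2\le L^4$. Thus the node is held with probability at least $\kappa\sqrt{\xi'/q}$.

Held nodes with $e_j(n)=1$ consequently have intensity at least $\kappa a\sqrt{q\xi'}=\kappa C_0\ln L$ on $D$. For large $C_0$ and every $y$ within distance $R$ of $D$,
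$$\mathbb E_{\mathbb Q}\prod_{j\text{ held}}\big(1-e_j(n)\ell(X_j(n)-y)\big)\le L^{-20}.\tag{9}$$

*Maintaining the jam.* Once every $\lceil L^7\rceil$ slots, force an arrival at each node that was in $D$ in one of the previous $n_1$ slots. Held nodes remain defined by the unforced arrivals. The additional entropy is at most
$$CtL^{-7}n_1aL^4\ln(1/\xi')=o(t\varepsilon a).$$

In a forcing slot, all held nodes are full, because those that were not forced have made no attempt since an arrival. This property persists as long as no node in $D$ delivers. While it holds, a delivery by node $i$ requires $U_i$ to be at most the product in (9), taken over $j\ne i$ at its receiver. By the Mecke formula and a union bound, this happens in $D$ during a given period with probability at most $CL^7\cdot aL^4\cdot L^{-20}\le CL^{-7}$.

Applying (9) at the typical receiver now gives $\mathbb E_{\mathbb Q}H'_s\le CL^{-7}$ after the first forcing slot. Lemma 2 yields $I_t\le C\varepsilon a$, which is the stated bound. For fixed parameters, it gives $I_t\to0$, which excludes an exponential moment by Markov's inequality. ∎

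## Appendix D: Proof of Theorem 2(a)

Write $\Theta=\Theta(u,v)>0$.

*Step 1: Reduction.* In the *upper system*, all buffers are full in slot $1$ and the typical link is always backlogged. Its buffers dominate the true ones, and it is independent of the typical link's arrivals. For $J\subset\{1,\dots,t\}$, let $\mathcal N_J$ be the event that the typical link has no success during $J$ in this system. We prove, uniformly in $J$ and in the typical link's trajectory, that
$$\mathbb P(\mathcal N_J)\le\exp\{-\omega\Theta|J|+o(t\omega)\}.\tag{10}$$

To see that this suffices, note that an outage at a delivery in slot $t+1$ leaves at most one delivery in slots $1,\dots,t$. Every other slot is either idle, and so has no arrival, or belongs to the set $J$ of slots with a full buffer and no delivery. There are $O(t^3)$ such patterns. Each has probability at most $e^{-\xi(t-1-|J|)}\mathbb P(\mathcal N_J)$. A delivery in a given slot has probability at least $\xi qe^{-K-\lambda\nu}\ge\kappa/L$. Hence (10) gives
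$$P_{\rm out}(t)\le\exp\{-t\min(\xi,\omega\Theta)+o(t\omega)\}.$$

From now on, we work in the upper system and condition on the typical link's trajectory.

*Step 2: Change of measure.* Let $C_2=2\Theta+1/u+e/v+1$ and fix $0<\eta<\Theta/C_2$. Other constants may depend on $\eta$. Put
$$m=\lceil L^{0.8}\rceil,\qquad w(z)=\Big(1+\frac{|z|}{\sqrt m}\Big)^{-\alpha},\qquad \chi=(1-2\eta)\frac{\ell}{\nu}+\eta\frac{w}{\int w}.$$
Define $S_s=\varepsilon\sum_j\chi(X_j(s)-y_0(s))$, and let $\tilde{\mathbb P}$ have density $Z^{-1}\exp(\sum_{s=1}^tS_s)$.

Let $k_\tau$ be the Gaussian density with variance $\sigma^2\tau$ per coordinate, and set $f_s=e^{\varepsilon\chi(\cdot-y_0(s))}-1$. Then $\|f_s\|_\infty\le C\varepsilon$ and $\|f_s\|_1=(1-\eta+o(1))\varepsilon$. For a single Brownian path, define
$$\psi_\tau(z)=\mathbb E\Big[\prod_{\tau<s\le t}(1+f_s(X(s)))\,\Big|\,X(\tau)=z\Big].$$
Expanding the product gives
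$$\psi_\tau=1+\sum_{\tau<s\le t}k_{s-\tau}*(f_s\psi_s).\tag{11}$$
We now use Khas'minskii's argument. For large $t$,
$$\sum_{\tau<s\le t}\|k_{s-\tau}*f_s\|_\infty\le C\varepsilon+(1-\eta+o(1))\,\varepsilon\sum_{n=1}^t\frac1{2\pi\sigma^2n}\le1-\frac\eta2.$$
So (11) gives $1\le\psi\le2/\eta$, and
$$\ln Z=\lambda\int(\psi_0-1)\le Ct\varepsilon=o(t\omega).\tag{12}$$

Under $\tilde{\mathbb P}$, the marks are unchanged and the nodes move independently with the Doob drift $\sigma^2\nabla\ln\psi_\tau$. Differentiating (11) gives
$$|\nabla\psi_\tau|\le C\varepsilon\sum_{s>\tau}\min\{(s-\tau)^{-1/2},(s-\tau)^{-3/2}\}.$$
The drift therefore moves a node by at most $C/L$ in each slot.

*Step 3: Good and bad slots.* Let $\mathcal F_s$ be the history through the arrivals of slot $s$. Given $\mathcal F_s$, the typical link succeeds in slot $s$ with probability
$$H_s=qe^{-K}\prod_j\big(1-qQ_j(s)\ell(X_j(s)-y_0(s))\big).$$
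Call $s$ *bad* if $H_s+S_s<(\Theta-C_2\eta)\omega$. Step 4 shows that
$$\tilde{\mathbb P}(s\text{ is bad}\mid\mathcal F_{s-m})\le\exp(-L^{0.4}),\qquad s>m.\tag{13}$$
If more than $\eta t$ slots are bad, some residue class modulo $m$ contains at least $\eta t/(2m)$ bad slots beyond slot $m$. By (13), this has probability at most
$$m\,2^{t/m+1}\exp\{-\eta tL^{0.4}/(2m)\}\le\exp(-\kappa tL^{-0.4}).$$
Since $(1-H)e^H\le1$, we also have $\tilde{\mathbb E}[\mathbf 1_{\mathcal N_J}\exp(\sum_{s\in J}H_s)]\le1$. Therefore
$$\mathbb P(\mathcal N_J)=Z\,\tilde{\mathbb E}\big[\mathbf 1_{\mathcal N_J}e^{-\sum_sS_s}\big]\le Z\Big(e^{-(\Theta-C_2\eta)\omega(|J|-\eta t)}+e^{-\kappa tL^{-0.4}}\Big).$$
As $\omega=o(L^{-0.4})$ and $\eta$ is arbitrary, (12) gives (10).

*Step 4: Proof of (13).* Shift time and space so that $s=m$ and $y_0(s)=0$. Let $z_j$ be the given positions at time $0$, and set
$$\Omega=\frac qm\sum_jw(z_j),\qquad G=q\nu\sum_jk_m(z_j)\le C\Omega.$$
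Up to time $m$, each $X_j$ stays within $CL^{-0.2}$ of a Brownian motion $W_j$ started at $z_j$. Replacing $X_j$ by $W_j$ changes $\ell$ and $w$ by a factor $1+O(L^{-0.2})$.

The part of $S_s/\omega$ that comes from $w$ is a sum of independent terms in $[0,C\omega]$, with mean at least $\kappa\eta\Omega$. If $\Omega$ exceeds a large constant, Chernoff's bound gives (13). We may thus assume $\Omega\le C$, and we verify $G$-regularity at $(m,0)$.

For $m-N\le n\le m$ and $|z|\le2r_1$, Gaussian scaling gives
$$k_n\le\frac{Cw}m,\qquad |k_n(z-z_j)-k_m(z_j)|\le CL^{-0.1}\,\frac{w(z_j)}m.\tag{14}$$
Let $\ell'(d)=\ell(d)\mathbf 1\{|d|>r_0-1\}$. Then
$$\ell'*w\le C\big(r_0^{2-\alpha}+m^{1-\alpha/2}\big)w.\tag{15}$$
Indeed, $w(z-d)\le Cw(z)$ if $|z|\le\sqrt m$ or $|d|\le|z|/2$. In the remaining case, $\ell(d)\le Cm^{-\alpha/2}w(z)$, while $\int w=O(m)$.

Split $\ell=(\ell-\ell')+\ell'$. By (14) and (15), $q\sum_j\ell(X_j(n)-z)$ has mean $G+O(L^{-\kappa})$ for $|z|\le r_1$. Nodes farther than $r_0$ from $z$ in slot $n$ contribute $O(L^{-\kappa})$ to this mean.

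Any other node outside $\mathcal C(z)$ satisfies $V_j>r_0-1$ and $|W_j(m-N)|\le3r_1+V_j$, where $V_j$ is the diameter of the path of $W_j$ over $[m-N,m]$. This diameter is independent of $W_j(m-N)$, and its tail at $r$ is at most $Ce^{-\kappa r^2/N}$. Moreover, for every $z'$,
$$q\sum_jk_{m-N}(z'-z_j)\le C\Omega(1+|z'|)^\alpha,$$
because $w(z'-z_j)\le w(z_j)/w(z')$. These nodes therefore contribute at most
$$C\,\mathbb E\big[(3r_1+V_1)^{2+\alpha};\,V_1>r_0-1\big]=O(1/L).$$

The two sums in (5) thus have means $G+O(L^{-\kappa})$ and $O(L^{-\kappa})$. Their terms are independent and at most $q$. By Bernstein's inequality and a union bound, regularity fails with probability at most $\exp(-L^{0.45})$.

On regular trajectories, (6) gives $S_s/\omega\ge(1-2\eta)G/u-o(1)$. If $v<\infty$, take $x=x_+$ and apply Lemma 1. If $v=\infty$, take $x=G$ and use (5). In both cases, outside a further event of probability at most $\exp(-L^{0.45})$,
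$$\frac{H_s}{\omega}\ge ue^{1-x}-o(1),\qquad \frac Gu\ge(x-\eta)\Big(\frac1u+\frac{e^{1-x}}v\Big)-o(1).$$
It follows that
$$\frac{H_s+S_s}\omega\ge(1-2\eta)\Theta-\eta\Big(\frac1u+\frac ev\Big)-o(1)\ge\Theta-C_2\eta.$$
All estimates are uniform over $\Omega\le C$, so (13) holds. ∎

## Appendix E: Proof of Theorem 2(b) and (c)

By (2), $\limsup I_t/\omega\le v$, and $I_t=o(\omega)$ if $u=0$ or $v=0$. Assume $u,v>0$. Along any subsequence with $q>\omega\ln^3L$, Theorem 1 gives $I_t=O(\omega/\sqrt{\ln L})$. We may therefore assume $q\le\omega\ln^3L$.

Choose $\xi'\le\xi$ with $\xi'/\omega\to v'\in(0,\infty)$, and choose $G\in[\kappa,\ln^4L]$. Apply Lemma 2 with $a=G/(q\nu)$.

Under $\mathbb Q$, the intensity is $a$ on $B(L^3)$ and at most $a$ elsewhere. By reversibility, a node near the typical receiver in a given slot moves more than $r_0$ within $N$ slots, forward or backward, with probability at most $Ce^{-\kappa r_0^2/N}$. The two sums in (5) thus have means $G+O(L^{-\kappa})$ and $O(L^{-\kappa})$. By Bernstein's inequality for Poisson sums, for each $s>N$, regularity at $(s,y_0(s))$ fails with probability at most $\exp(-L^{0.45})$.

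Averaging $H'_s$ over the access decisions and applying Lemma 1 to the lower system gives
$$\mathbb E_{\mathbb Q}H'_s\le qe^{-K-x_-}+2\exp(-L^{0.45}).$$
By Lemma 2 and (6),
$$\frac{I_t}\omega\le(1+o(1))\Big(\frac G{u_t}+u_te^{1-x_-}\Big)+o(1).\tag{16}$$

*Part (c).* Fix $0<v'<v$ and take $\xi'=v'\omega$. Since $(x+\eta)e^{1-x}\le e^\eta$ for all $x\ge0$,
$$G\le(x_-+\eta)\Big(1+\frac{u_t}{v'}e^{1-x_-}\Big)\le x_-+\eta+e^\eta\frac{u_t}{v'}.$$
Let $x^*=\max\{0,1+2\ln u_t\}$, the minimizer in $\Psi(u_t)$. Choose $G=x^*+\eta+e^\eta u_t/v'$, which is $O(\ln^3L)$. Then $x_-\ge x^*$, and (16) gives
$$\frac{I_t}{\omega}\le\Psi(u_t)+\frac{\eta}{u_t}+\frac{e^\eta}{v'}+o(1).$$
Explicitly,
$$\Psi(u)=\begin{cases}eu,&u\le e^{-1/2},\\ 2(1+\ln u)/u,&u\ge e^{-1/2},\end{cases}\tag{17}$$
which is continuous on $[0,\infty]$. Letting $t\to\infty$, then $\eta\to0$ and $v'\uparrow v$, proves (c).

*Part (b).* For $v=\infty$, combine (a) and (c). For $v<\infty$, take $\xi'=\xi$, fix $x>0$, and let $G=x+(u/v)xe^{1-x}$. This function of $x$ is strictly increasing when $u\le ev$, because $(1-x)e^{1-x}\ge-1/e$ with equality only at $x=2$. Hence $x_-\to x$ as $t\to\infty$ and then $\eta\to0$. By (16),
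$$\limsup\frac{I_t}\omega\le ue^{1-x}+\frac xu+\frac{xe^{1-x}}v.$$
Taking the infimum over $x$ and using (a) and (2) completes the proof. ∎

## Appendix F: Proofs of Theorems 3–5

Every sequence $(u_t,v_t)$ has a convergent subsequence in $[0,\infty]^2$, so it suffices to apply Theorem 2 along such subsequences. By (17), $\Psi(u)\le2$, with equality only at $u=1$.

*Theorem 3.* For fixed $\xi$, we have $v=\infty$. Theorem 2(c) bounds the limit superior of $I_t/\omega$ by $\Psi(u)$, and Theorem 2(a) attains the value $2$ at $u=1$.

*Theorem 4.* If $\xi\le(\ln L/L)^{2/3}$, use (2). Otherwise, use Theorem 1.

*Theorem 5.* By Theorem 2(c),
$$\limsup\frac{I_t}\omega\le\min\Big\{v,\Psi(u)+\frac1v\Big\}\le\min\Big\{v,2+\frac1v\Big\}\le1+\sqrt2.$$
Equality throughout requires $v=1+\sqrt2$ and $u=1$.

At these values, $\Theta(1,v)$ is the minimum of $x+(1+x/v)e^{1-x}$. Its derivative vanishes at $x=1$, and its second derivative, $(1+(x-2)/v)e^{1-x}$, is positive on $[0,\infty)$ because $v>2$. Hence $\Theta(1,v)=2+1/v=1+\sqrt2$, and Theorem 2(a) attains the bound. ∎
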